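# Strong vector quasi-equilibrium problems with symmetric criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a compact group of orthogonal transformations of a finite-dimensional Euclidean space. We determine all compact convex constraint sets on which strong vector quasi-equilibrium problems are solvable for every cone-quasi-convex criterion that is $G$-invariant about some centre. Proper quasi-convexity is not assumed. For a connected irreducible group there are three cases. All compact convex sets qualify if $G$ is transitive on spheres. Exactly the translates of convex hulls of orbits qualify if $G$ is polar and not transitive. Only points qualify otherwise. As a consequence, we find all compact convex sets of complex $p\times q$ matrices, $p,q\ge2$, in which every matrix has a best approximation common to all unitarily invariant norms.

**Key words.** Strong vector equilibrium problem, ideal solution, group majorization, polar representation

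## 1 Introduction

In what follows $V\neq\{0\}$ is a finite-dimensional Euclidean space, and $Z$ is a real topological vector space ordered by a closed, convex, pointed cone $P$. Let $K\subset V$ be a nonempty compact convex set, and $D$ a nonempty compact convex subset of a locally convex Hausdorff space. Given $S:K\rightrightarrows K$, $A:K\rightrightarrows D$ and $f:K\times D\times V\to Z$, we look for $\bar x\in K$ and $\bar y\in A(\bar x)$ with

$$\text{(GVQEP)}\qquad \bar x\in S(\bar x)\quad\text{and}\quad f(\bar x,\bar y,u)\ge0\quad\forall u\in S(\bar x).$$

Fu (2000), extending Chan and Pang (1982), solved this problem for continuous data with $f(x,y,\cdot)$ properly quasi-convex. That hypothesis says that the value at any point of a segment lies below the value at one of its ends. It works for arbitrary convex constraints, but it is very restrictive: at a point of differentiability, it forces the gradients of all positive scalarizations to be parallel. Other sufficient conditions are given by Uderzo (2022).

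Strong solutions do occur for independent criteria if the constraints are special. Veinott (1971), Fujishige (1980) and Tamir (1995) found polyhedra on which one point minimizes large families of convex criteria. For example, a base polyhedron has a point minimizing all permutation-invariant convex functions. Kruglyak and Setterqvist (2016, 2017) characterized the compact convex sets all of whose translates have this property, for permutations and for signed permutations. For matrices, simultaneous best approximations go back at least to Mirsky (1960); see Lewis (1996) for the group-theoretic setting.

Our aim is to find all such constraints, for every compact group of symmetries. Section 2 gives a necessary and sufficient condition for solvability. Section 3 lists the sets that satisfy it (Theorem 3). The main point is the necessity of this list for groups of positive dimension, for which we know of no earlier result. It reveals a rigidity absent from the polyhedral theory: the base polyhedra, described by arbitrary submodular functions, have as their only counterparts among Hermitian matrices of order $n\ge3$ the translated convex hulls of unitary orbits.

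We first fix notation and collect some preliminary facts. Let $G\subset O(V)$ be a compact group, with identity component $G^\circ$ and Lie algebra $\mathfrak g$. Put

$$m(x,z)=\max_{g\in G}\langle gx,z\rangle,\qquad x\preceq y\iff x\in\operatorname{co}(Gy).$$

This is $G$-majorization (see Eaton and Perlman (1977)). By separation, $x\preceq y$ if and only if $m(x,\cdot)\le m(y,\cdot)$.

**Definition 1.** The GVQEP is *$G$-symmetric* if $f(x,y,x)\ge0$ for all $x\in K$ and $y\in A(x)$, and there is a continuous $b:K\times D\to V$ such that each mapping $v\mapsto f(x,y,b(x,y)-v)$ is $G$-invariant and $P$-quasi-convex. Here $\psi:V\to Z$ is *$P$-quasi-convex* if all the sets $\{v:\psi(v)\le z\}$, $z\in Z$, are convex.

**Definition 2.** A nonempty compact convex set $C\subset V$ is *admissible* if, for every $b\in V$, there is $p\in C$ with $b-p\preceq b-u$ for all $u\in C$.

Let $h=h_C$ be the support function of $C$, and $F(x)=\{p\in C:\langle p,x\rangle=h(x)\}$. Clearly

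$$h(x+z)=h(x)+h(z)\ \Longrightarrow\ F(x+z)\subset F(x)\cap F(z).\tag{1}$$

Let $N_x=(\mathfrak gx)^\perp$ be the normal space of the orbit at $x$, and $N_x^0$ the subspace of $N_x$ fixed by the stabilizer $G_x$. Since $\mathfrak g$ consists of skew operators, $x\in N_x$, and $z\in N_x\iff x\in N_z$. We call $x$ and $z$ *aligned* if $\langle x,z\rangle=m(x,z)$. In that case $z\in N_x$.

A point $x$ is *regular* if $\dim\mathfrak gx$ is maximal, and *principal* if $N_x^0=N_x$. The nonregular points form a proper algebraic set. The principal points are regular and form an open dense set (Bredon (1972), Ch. IV).

**Lemma 1.** *Let $v\in N_x^0$. If $|s|$ and $|t|$ are small enough, then*
$$\langle g(x+sv),x+tv\rangle<\langle x+sv,x+tv\rangle\qquad\forall g\notin G_x.$$
*In particular, $x+sv$ and $x+tv$ are aligned.*

*Proof.* For $a,a'\in\{x,v\}$, the function $gx\mapsto\langle a-ga,a'\rangle$ is well defined and smooth on the compact manifold $Gx$. It vanishes at $x$ together with its differential, so it is $O(|x-gx|^2)$. The assertion follows from $\langle x-gx,x\rangle=\frac12|x-gx|^2$. ∎

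An action is *polar* if some linear subspace meets every orbit, and always orthogonally.

**Definition 3.** A $G$-invariant subspace $U$ is a *polar factor* if, for every regular $x$,

(P1) $N_x$ is invariant under the orthogonal projection onto $U$;

(P2) $\langle Xu,v\rangle=0$ for all $X\in\mathfrak g$, $u\in N_x\cap U$ and $v\in N_x$.

**Lemma 2.** *There is a largest polar factor $E$. The action of $G^\circ$ on $E$ is polar, and*
$$G^\circ(x+x')=G^\circ x+G^\circ x'\qquad\forall x\in E,\ x'\in E^\perp.\tag{2}$$

*Proof.* Let $U_1,U_2$ be polar factors with projections $\pi_1,\pi_2$, and let $x$ be regular. The symmetric operator $\pi_1+\pi_2$ preserves $N_x$ and has range $U_1+U_2$. This gives (P1) for $U_1+U_2$. It also gives $N_x\cap(U_1+U_2)=(\pi_1+\pi_2)N_x$, whence (P2). So $E$ exists.

By (P1), the connected groups $G^\circ$ and $G^\circ|_E\times G^\circ|_{E^\perp}$ have orbits of equal dimension through each regular point. These orbits therefore coincide, and (2) follows by taking limits.

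For regular $x$, the space $N_x\cap E$ is the normal space in $E$ to the orbit through the $E$-component of $x$. Maximizing the inner product with that component shows that this space meets every $G^\circ$-orbit in $E$. By (P2) it meets them orthogonally. ∎

**Lemma 3** (Dadok (1985)). *There are an orthogonal decomposition $E=E_0\oplus E_1\oplus\dots\oplus E_r$ and noncompact simple real Lie algebras with Cartan decompositions $\mathfrak s_i=\mathfrak l_i\oplus E_i$, $1\le i\le r$, with the following properties. The inner product on $E_i$ is a multiple of the Killing form. The group $L=L_1\times\dots\times L_r$, where $L_i=\exp(\operatorname{ad}\mathfrak l_i)$ acts on $E_i$ and trivially on the other summands, has the same orbits in $E$ as $G^\circ$.*

We shall use the following standard facts (Knapp (2002), Ch. VI). Choose maximal abelian subspaces $\mathfrak a_i\subset E_i$, and put $\mathfrak a=E_0\oplus\mathfrak a_1\oplus\dots\oplus\mathfrak a_r$. Let $W_0$ be the Weyl group, and $\Gamma_0$ an open chamber of $W_0$.

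- Every $L$-orbit meets $\mathfrak a$ in one $W_0$-orbit, and meets $\overline{\Gamma_0}$ in one point.
- At a point of $\mathfrak a$ off the mirrors of $W_0$, the normal space of the orbit in $E$ is $\mathfrak a$.
- If $x\in E$ and $z\in N_x\cap E$, then $x,z\in k\mathfrak a$ for some $k\in L$.
- Each $L_i$ is irreducible on $E_i$. It is transitive on spheres exactly for the indices in $I=\{i\ge1:\dim\mathfrak a_i=1\}$.

In particular, $E=V$ exactly when $G^\circ$ is polar on $V$.

For each $k\in L$ there is $g\in G^\circ$ with $g|_{\mathfrak a}=k|_{\mathfrak a}$, and conversely. Indeed, if $ga=ka$ for some $a\in\Gamma_0$, then $k^{-1}g$ preserves $\mathfrak a$ and all orbits, so it is the identity near $a$ in $\mathfrak a$.

Kostant (1973) proved that the orthogonal projection of $La$ onto $\mathfrak a$ is $\operatorname{co}(W_0a)$. Hence, for a $W_0$-invariant compact convex set $Q\subset\mathfrak a$, the set $G^\circ Q=LQ$ is convex and has support function $ka\mapsto h_Q(a)$.

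**Definition 4.** Let $W$ be the group generated by the reflections $s$ of $\mathfrak a$ such that
$$sa+x'\in G(a+x')\qquad\forall a\in\mathfrak a,\ x'\in E^\perp.\tag{3}$$
A *$W$-polytope* is a polytope in $\mathfrak a$ whose support function is linear on every chamber of $W$. Equivalently, each of its edges is perpendicular to a mirror of $W$ (see Ardila et al. (2020)).

All elements of $W$ satisfy (3). The group $W$ is finite, because every $G$-orbit meets $\mathfrak a$ in a finite set. By (2), it contains $W_0$.

## 2 Symmetric vector quasi-equilibrium problems

**Theorem 1.** *For a nonempty compact convex set $C\subset V$ with support function $h$, the following are equivalent:*

(i) *$C$ is admissible;*

(ii) *for every $x\in V$ and $v\in N_x^0$, we have $h(x+tv)+h(x-tv)=2h(x)$ for all small $t$;*

(iii) *$h(x+z)=h(x)+h(z)$ whenever $x$ and $z$ are aligned.*

*Proof.* Since $x\preceq y$ implies $|x|\le|y|$, the point $p$ in Definition 2 must be the Euclidean projection of $b$ onto $C$. Thus (i) means that
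$$x\preceq x+p-u\qquad\forall x\in V,\ p\in F(x),\ u\in C.\tag{4}$$

1) (i) implies (ii).

Let $p\in F(x)$, $u\in C$, and $z=x\pm tv$ with $t$ small. By Lemma 1, the maximum defining $m(x,z)$ is attained exactly on $G_x$, which fixes $z$. So the right derivative of $s\mapsto m(x+s(p-u),z)$ at $0$ is $\langle p-u,z\rangle$. It is nonnegative by (4), applied to the points of $[p,u]$. Hence $p\in F(x+tv)\cap F(x-tv)$, which gives (ii).

2) (ii) and (iii) are equivalent.

By Lemma 1, (iii) implies (ii). Conversely, let $x,z$ be aligned, and put $x_t=(1-t)x+tz$ for $0<t<1$. If $gx_t=x_t$, then
$$0=\langle x-gx,x_t\rangle\ge\tfrac{1-t}{2}|x-gx|^2.$$
So $g$ fixes $x$, and hence $z$. Also $z-x\in N_{x_t}$. Therefore $z-x\in N^0_{x_t}$. By (ii) and convexity, $h(x_t)$ is locally affine in $t$. Thus $h$ is affine on $[x,z]$, which gives (iii).

3) (ii) and (iii) imply (i).

Let $p\in F(x)$, $u\in C$ and $z\in V$. We must show that $m(x,z)\le m(x+p-u,z)$. Moving $z$ in its orbit, we may assume that it is aligned with $x$. Its average $\bar z$ over $G_x$ is aligned with $x$ and lies in $N_x^0$.

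The function $t\mapsto h(x+t\bar z)$ is affine on $[0,\infty)$ with slope $h(\bar z)$ by (iii), and affine near $0$ by (ii). Hence $h(x)=h(x-\varepsilon\bar z)+h(\varepsilon\bar z)$ for small $\varepsilon>0$. By (1), $p\in F(\bar z)$. Consequently
$$m(x+p-u,z)\ge\langle x+p-u,\bar z\rangle\ge\langle x,\bar z\rangle=m(x,z).\qquad∎$$

**Theorem 2.** (i) *Let $S$ be continuous with admissible values, and let $A$ be upper semi-continuous with nonempty closed convex values. Then every $G$-symmetric GVQEP has a solution.*

(ii) *Let $C$ be a nonempty compact convex set that is not admissible. Then some $G$-symmetric GVQEP with $K=C$ and $S\equiv C$ has no solution. We may take $f$ continuous and $P$-convex in $u$, and $P^*$ with a weak\* compact convex base.*

*Proof.* (i) Let $p(x,y)$ be the Euclidean projection of $b(x,y)$ onto $S(x)$. It is continuous by Berge's maximum theorem. The Kakutani–Fan–Glicksberg theorem, applied to $(x,y)\mapsto\{p(x,y)\}\times A(x)$, gives $\bar x=p(\bar x,\bar y)$ and $\bar y\in A(\bar x)$.

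Put $b=b(\bar x,\bar y)$. For $u\in S(\bar x)$, admissibility gives $b-\bar x\in\operatorname{co}G(b-u)$. Invariance and $P$-quasi-convexity then yield $f(\bar x,\bar y,u)\ge f(\bar x,\bar y,\bar x)\ge0$.

(ii) Let $Z$ be the space of continuous functions on the unit sphere, ordered pointwise. The probability measures form a weak\* compact convex base of $P^*$. Put $\Phi(v)=m(v,\cdot)$, and choose $b$ for which Definition 2 fails. Let $D$ be a point and
$$f(x,y,u)=\Phi(b-u)-\Phi(b-x).$$
A solution $\bar x$ would satisfy $b-\bar x\preceq b-u$ for all $u\in C$, which is impossible. ∎

*Remark 1.* The mapping $\Phi$ is properly quasi-convex only when $G$ is transitive on spheres, in which case it reduces to the norm. Indeed, if $\Phi$ is properly quasi-convex, Theorem 1 of Fu (2000) makes the unit ball admissible. By Theorem 1(iii), aligned unit vectors are then equal, so the unit sphere is a single orbit. For every other group, Theorem 2(i) covers criteria outside Fu's hypothesis.

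## 3 Classification of admissible sets

We write $x_i$ for the $E_i$-component of $x\in E$. The following rigidity lemma is the main analytic step.

**Lemma 4.** *Let $h:E\to\mathbb R$ be sublinear, and linear on $k\Gamma$ for every $k\in L$ and every chamber $\Gamma$ of $W$. Put $\bar h(x)=\int_Lh(kx)\,dk$. Then*
$$h(x)=\bar h(x)+\sum_{i=1}^r\varphi_i(x_i),\tag{5}$$
*where each $\varphi_i$ is positively homogeneous, and $\varphi_i$ is linear for $i\notin I$.*

*Proof.* Formula (5) forces $\varphi_i=(h-\bar h)|_{E_i}$, so the conclusion is preserved under pointwise limits. We may therefore replace $h$ by $\int_L\chi(k)h(k\,\cdot)\,dk$, where $\chi$ is a smooth probability density.

Fix an open chamber $\Gamma\subset\Gamma_0$ of $W$. Now $h(ka)$ is smooth in $k\in L$ and linear in $a\in\Gamma$. The mapping $(k,a)\mapsto ka$ is a submersion on $L\times\Gamma$. Hence $h$ is smooth on the open set $L\Gamma$.

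Put $\mathfrak l=\bigoplus\mathfrak l_i$, and regard $E_0$ as central. Let $\theta$ be the Cartan involution, $\Delta_i$ the irreducible restricted root system of $\mathfrak s_i$, and $\mathfrak s_\alpha$ the root spaces. For a root vector $X$, write $X^\pm=X\pm\theta X$. Put $\mathfrak l_\alpha=\mathfrak s_\alpha^+$ and $\mathfrak p_\alpha=\mathfrak s_\alpha^-$. Then
$$\mathfrak l=\mathfrak m\oplus\bigoplus_{\alpha>0}\mathfrak l_\alpha,\qquad E=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha,$$
where $\mathfrak m$ is the centralizer of $\mathfrak a$ in $\mathfrak l$. For $X\in\mathfrak s_\alpha$, $Y\in\mathfrak s_\beta$ and $a\in\mathfrak a$,
$$[a,X^+]=\alpha(a)X^-,\qquad [X^+,Y^\pm]=[X,Y]^\pm\pm[X,\theta Y]^\pm.$$
We also use a consequence of $\mathfrak{sl}_2$-theory:

(∗) If $n=-2\langle\alpha,\beta\rangle/\langle\beta,\beta\rangle>0$ and $0\ne Y\in\mathfrak s_\beta$, then $(\operatorname{ad}Y)^n$ is injective on $\mathfrak s_\alpha$.

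1) The derivative of the gradient satisfies two identities.

A differentiable convex function that is affine on a relatively open convex set has a constant gradient there. Hence $c(k)=\nabla h(ka)$ does not depend on $a\in\Gamma$. For $X\in\mathfrak l$, let $\partial_X$ denote left-invariant differentiation on $L$, and define $T=T_k:\mathfrak l\to E$ by
$$\partial_Xc=k\,TX.$$
Then $TX=B[X,a]$, where $B=k^{-1}\nabla^2h(ka)k$ is symmetric and vanishes on $\mathfrak a$. It follows that $T\mathfrak m=0$, that $T\mathfrak l\perp\mathfrak a$, and that
$$\langle TX,[Y,a]\rangle=\langle TY,[X,a]\rangle\qquad\forall X,Y\in\mathfrak l,\ a\in\Gamma.\tag{6}$$
The relation $\partial_X\partial_Y-\partial_Y\partial_X=\partial_{[X,Y]}$ gives
$$[X,TY]-[Y,TX]-T[X,Y]=(\partial_YT)X-(\partial_XT)Y.\tag{7}$$

2) $T$ respects the root decomposition.

For $X\in\mathfrak s_\alpha$ and $Y\in\mathfrak s_\beta$, identity (6) reads
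$$\beta(a)\langle TX^+,Y^-\rangle=\alpha(a)\langle TY^+,X^-\rangle.\tag{8}$$
If $\alpha$ and $\beta$ are not proportional, both inner products vanish. So $T$ maps $\mathfrak l_\alpha$ into the sum of the $\mathfrak p_\gamma$ with $\gamma$ proportional to $\alpha$, and the derivatives of $T$ do the same. In particular $T\mathfrak l_i\subset E_i$. Therefore
$$c(k)=c_0+\sum_{i=1}^rc_i(k_i),\qquad c_0\in E_0,\quad c_i(k_i)\in E_i.\tag{9}$$

From here to the end of step 4, fix $i\notin I$. We claim that $T\mathfrak l_\alpha\subset\mathfrak p_\alpha$ for all $\alpha\in\Delta_i$. Only type $BC$ needs an argument.

In the usual coordinates, let $X\in\mathfrak s_{e_1}$ and $0\ne Y\in\mathfrak s_{e_2-e_1}$. Write $TX^+=U^-+U'^-$ with $U\in\mathfrak s_{e_1}$ and $U'\in\mathfrak s_{2e_1}$. Apply (7) to $X^+,Y^+$ and take the $\mathfrak p_{e_1+e_2}$-component. The only contribution is $-[Y,U']^-$. Hence $[Y,U']=0$, and $U'=0$ by (∗). By (8), $T\mathfrak l_{2e_1}$ has no $\mathfrak p_{e_1}$-component either. The same argument applies to each $e_j$, which proves the claim.

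3) There is $\eta=\eta(k)\in\mathfrak a_i$ with $TX=[\eta,X]$ for all $X\in\mathfrak l_i$.

Define $\tau$ on each $\mathfrak s_\alpha$, $\alpha\in\Delta_i$, by $TX^+=(\tau X)^-$. Then $\tau\theta=-\theta\tau$. By (8), $\tau$ is symmetric on each root space, and hence diagonalizable there.

Let $X\in\mathfrak s_\alpha$ and $Y\in\mathfrak s_\beta$, with $\alpha,\beta$ not proportional. The $\mathfrak p_{\alpha+\beta}$-component of (7), applied to $X^+,Y^+$, is
$$\tau[X,Y]=[\tau X,Y]+[X,\tau Y].\tag{10}$$

Let $\beta\in\Delta_i$. Since $\Delta_i$ is irreducible of rank at least two, some root $\alpha$ not proportional to $\beta$ has $n=-2\langle\alpha,\beta\rangle/\langle\beta,\beta\rangle>0$. Let $Y,Y'\in\mathfrak s_\beta$ be eigenvectors of $\tau$ with eigenvalues $\mu,\mu'$. Let $X\in\mathfrak s_\alpha$ be an eigenvector for the largest eigenvalue $\lambda$ of $\tau$ on $\mathfrak s_\alpha$. By (∗) and (10),
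$$(\operatorname{ad}\theta Y')^n(\operatorname{ad}Y)^nX$$
is a nonzero eigenvector in $\mathfrak s_\alpha$, with eigenvalue $\lambda+n(\mu-\mu')$. Hence $\mu\le\mu'$. Exchanging $Y$ and $Y'$, we see that $\tau$ is a scalar $t(\beta)$ on $\mathfrak s_\beta$.

We have $t(-\beta)=-t(\beta)$. For every pair $\alpha,\beta$ as above, (∗) and (10) also give
$$t(\alpha+n\beta)=t(\alpha)+n\,t(\beta).\tag{11}$$
Choose $\eta\in\mathfrak a_i$ with $\alpha(\eta)=t(\alpha)$ for the simple roots, and put $t'(\alpha)=t(\alpha)-\alpha(\eta)$. The function $t'$ satisfies (11) and vanishes on the simple roots and their negatives. So it is invariant under the simple reflections on the set of indivisible roots, and therefore vanishes on that set. For a divisible root $\beta$, apply (11) with an indivisible $\alpha$ to get $t'(\beta)=0$. Thus $t(\alpha)=\alpha(\eta)$ for all $\alpha\in\Delta_i$, as required.

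4) $\eta$ is constant on $L_i$.

By step 3 and the Jacobi identity, the left side of (7) vanishes for $X,Y\in\mathfrak l_i$. Hence
$$[\partial_X\eta,Y]=[\partial_Y\eta,X].$$
For $X\in\mathfrak l_\alpha$, this gives $\beta(\partial_X\eta)=0$ for every $\beta\in\Delta_i$ not proportional to $\alpha$. These roots span $\mathfrak a_i^*$, so $\partial_X\eta=0$. For $X\in\mathfrak m\cap\mathfrak l_i$, the right side is zero, and again $\partial_X\eta=0$.

Since $L_i$ is connected, $\eta$ is constant. Now $\partial_X(c_i+k_i\eta)=0$ for all $X\in\mathfrak l_i$. Therefore
$$c_i(k_i)=b_i-k_i\eta\quad\text{for some }b_i\in E_i.\tag{12}$$

5) The formulas on different chambers agree.

We have $h(ka)=\langle c(k),ka\rangle$. By (9) and (12),
$$h(x)-\bar h(x)=\sum_i\varphi_{\Gamma,i}(x_i)\qquad\text{on }L\overline\Gamma.$$
For $i\notin I$, here $\varphi_{\Gamma,i}=\langle b_i,\cdot\rangle$. For $i\in I$, $\varphi_{\Gamma,i}$ is a continuous positively homogeneous function on $E_i$ with mean zero on spheres. It is well defined because $c(k)$ depends only on $ka$.

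Let $\Gamma,\Gamma'\subset\Gamma_0$ be adjacent chambers, and choose $a\in\Gamma_0$ on their common wall. Then $a_i\ne0$ for $i\ge1$, and
$$\sum_i(\varphi_{\Gamma,i}-\varphi_{\Gamma',i})(k_ia_i)=0\qquad\forall k\in L.$$
Averaging over all factors but one shows that $\varphi_{\Gamma,i}=\varphi_{\Gamma',i}$ on $L_ia_i$. This orbit is a sphere if $i\in I$, and it spans $E_i$ otherwise. So the two functions coincide on $E_i$.

Any two chambers of $W$ in the convex set $\Gamma_0$ are joined by a chain of adjacent ones within $\Gamma_0$. Since $E=L\overline{\Gamma_0}$, we obtain (5). ∎

**Theorem 3.** *Let $G\subset O(V)$ be any compact group. A nonempty compact convex set $C\subset V$ is admissible if and only if*
$$C=b+\sum_{i\in I}C_i+G^\circ Q,\tag{13}$$
*where $b\in V$, each $C_i\subset E_i$ is an arbitrary nonempty compact convex set, and $Q\subset\mathfrak a$ is a $W_0$-invariant $W$-polytope.*

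*Proof.* In steps 1–3, $C$ is admissible and $h=h_C$.

1) $C$ lies in a translate of $E$.

Let $\tilde C$ be the $G$-invariant set with support function $\tilde h=\int_Gh(g\,\cdot)\,dg$, and let $\tilde F(x)$ denote its faces. By Theorem 1(iii), $\tilde C$ is admissible. It suffices to prove $\tilde C\subset E$. Indeed, for $z\perp E$ the continuous nonnegative function $g\mapsto h(gz)+h(-gz)$ then has integral zero, so $h(z)+h(-z)=0$.

Since principal points are dense, it suffices in turn to show that $\xi\in E$ whenever $x$ is principal and $\xi\in\tilde F(x)$.

The points $z$ with $\xi\in\tilde F(z)$ form a convex cone. By Theorem 1(ii) and (1), this cone contains a neighbourhood $O$ of $x$ in $N_x$. Since $G\xi\subset\tilde C$, all its points are aligned with $\xi$. Thus $N_x\subset N_\xi$. We may assume that $O$ consists of principal points. The same argument then gives $N_z\subset N_\xi$, that is, $\mathfrak g\xi\subset\mathfrak gz$, for every $z\in O$.

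Let $d$ be the maximal orbit dimension. The $G_\xi$-invariant algebraic set
$$\mathcal Z=\{z\in N_\xi:\dim(\mathfrak gz+\mathfrak g\xi)\le d\}$$
contains $O$. If it were a proper subset of $N_\xi$, it would define a null set in the normal bundle of $G\xi$. That bundle has dimension $\dim V$, so the smooth image $G\mathcal Z$ of this set would be null in $V$. But $GO$ is a neighbourhood of $x$. Hence $\mathcal Z=N_\xi$. By equivariance,
$$z\text{ regular},\quad\xi'\in G\xi\cap N_z\quad\Longrightarrow\quad N_z\subset N_{\xi'}.\tag{14}$$

We show that $U=\operatorname{span}G\xi$ is a polar factor. Let $z$ be regular, and put $M=\operatorname{span}(G\xi\cap N_z)$. Take $v\in N_z$ with $v\perp M$. For all but finitely many $t$, the point $z+tv$ is regular. For such $t$, choose $\xi'\in G\xi$ aligned with $z+tv$. By (14),
$$z\in N_{z+tv}\subset N_{\xi'}.$$
Hence $\xi'\in M$, and
$$m(\xi,z+tv)=\langle\xi',z\rangle\le|\xi|\,|z|.$$
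Dividing by $|t|$ and letting $t\to\pm\infty$, we get $m(\xi,\pm v)\le0$. Thus $v\perp U$.

We have shown that $N_z=M\oplus(N_z\cap U^\perp)$, with $M\subset U$. This is (P1), and (P2) follows from (14). Therefore $\xi\in U\subset E$.

After a translation we assume $C\subset E$.

2) $h$ is linear on $k\Gamma$, for every $k\in L$ and every chamber $\Gamma$ of $W$.

Each $g^{-1}C$, $g\in G^\circ$, is admissible, so it is enough to treat $k=1$.

For $g\in G$, the set $\{y\in E^\perp:gy\in G^\circ y\}$ depends only on the coset of $g$. It is algebraic, because invariant polynomials separate the orbits of a compact group. There are finitely many cosets. Hence we can choose $x'\in E^\perp$ such that every $g$ fixing $x'$ preserves all $G^\circ$-orbits in $E^\perp$.

Let $a\in\Gamma$, and let $g$ fix $a+x'$. Then $g$ fixes both $a$ and $x'$. It preserves the normal space $\mathfrak a$ at $a$, and $w=g|_{\mathfrak a}$ satisfies (3) by (2). Since $a$ lies on no mirror of $W$, the mapping $w$ is not a reflection. So either $w=1$, or $a$ lies in the fixed space of $w$, which has codimension at least two.

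Only finitely many $w$ can occur, since $G$-orbits meet $\mathfrak a$ in finite sets. Removing their fixed spaces leaves a connected open dense subset of $\Gamma$ on which $\mathfrak a\subset N^0_{a+x'}$. We have $h(a+x')=h(a)$. By Theorem 1(ii) and (1), $h|_{\mathfrak a}$ is locally affine on this subset. It is therefore linear on $\Gamma$.

3) $C$ has the form (13).

Lemma 4 gives (5). The restriction $\bar h|_{\mathfrak a}$ is convex, $W_0$-invariant and linear on the chambers of $W$.

For $i\in I$, let $\epsilon_i$ be a unit vector in $\mathfrak a_i$. Then $\epsilon_i^\perp$ is a mirror of $W_0$. At a relative interior point $a$ of a wall of $W$ in this mirror,
$$\bar h(a+t\epsilon_i)=\bar h(a)+\rho|t|\qquad\text{for small }t,$$
where $\rho\ge0$ depends only on the wall. Let $\rho_i$ be the least of these finitely many numbers. The function
$$\bar h|_{\mathfrak a}-\sum_{i\in I}\rho_i|\langle\epsilon_i,\cdot\rangle|$$
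is $W_0$-invariant, linear on each chamber, and convex across each wall. So it is the support function of a $W_0$-invariant $W$-polytope $Q$. Consequently
$$\bar h(x)=h_{LQ}(x)+\sum_{i\in I}\rho_i|x_i|.$$

Choose $a$ in the relative interior of a wall where $\rho_i$ is attained. For $y\in E_i$ and small $t>0$, formula (5) gives
$$h(a+ty)-h(a)=t\bigl(\rho_i|y|+\varphi_i(y)\bigr).$$
Thus $\rho_i|\cdot|+\varphi_i$ is a directional derivative of a finite convex function. It is therefore the support function of a compact convex set $C_i\subset E_i$. The remaining $\varphi_i$ are linear and give a translation. This proves (13).

4) Every set of the form (13) is admissible.

We may assume $b=0$. Then $h(x)$ depends only on the $E$-component of $x$. It is linear on each $k\overline\Gamma$, because for $i\in I$ the projection of $k\overline\Gamma$ onto $E_i$ lies in a ray.

Let $x+x'$ and $z+z'$ be aligned, with $x,z\in E$ and $x',z'\in E^\perp$. By (2), $z\in N_x$. After applying an element of $G^\circ$ to both points, we may assume $x,z\in\mathfrak a$. If the mirror of some reflection $s\in W$ strictly separated $x$ and $z$, then $\langle sx,z\rangle>\langle x,z\rangle$. By (3), this would contradict alignment. Hence $x$ and $z$ lie in one closed chamber, and $h$ is additive on the given pair. Theorem 1 completes the proof. ∎

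*Remark 2.* Condition (14) is the transversality property of the generalized sections of Gorodski, Olmos and Tojeiro (2004). The operator $T$ in Lemma 4 is a commuting Codazzi tensor, as studied by Dajczer and Tojeiro (2003). Identity (10) is of the kind behind the rigidity of multicontact mappings (Cowling et al. (2005)). No result of these papers is used above.

**Corollary 1.** *Let $G$ be connected and irreducible on $V$.*

(i) *If $G$ is transitive on spheres, every nonempty compact convex set is admissible.*

(ii) *If $G$ is polar and not transitive on spheres, the admissible sets are exactly the sets $b+\operatorname{co}(Gq)$ with $b,q\in V$.*

(iii) *If $G$ is not polar, the only admissible sets are points.*

*Proof.* In (i), $\preceq$ is the comparison of norms. In (iii), $E=\{0\}$. In (ii), $E=V$ and $I=\emptyset$. Also $W=W_0$, because $G$-orbits meet $\mathfrak a$ in $W_0$-orbits. A $W_0$-invariant $W_0$-polytope has the form $\operatorname{co}(W_0q)$, so $G^\circ Q=\operatorname{co}(Gq)$. ∎

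For finite $G$ we have $\mathfrak a=V$, and $W$ is generated by the reflections in $G$. The admissible sets are then the $W$-polytopes. This contains the two polyhedral characterizations mentioned in Section 1.

Below, $\sigma(X)$ and $\lambda(X)$ are the vectors of singular values and eigenvalues. The symbols $\prec$ and $\prec_w$ denote majorization and weak majorization.

**Corollary 2.** *Let $p,q\ge2$, and let $C\subset\mathbb C^{p\times q}$ be nonempty, compact and convex. The following are equivalent:*

(i) *for every matrix $B$, there is one $X\in C$ that is nearest to $B$ in all unitarily invariant norms;*

(ii) *$C=B_0+\{X:\sigma(X)\prec_w d\}$ for some matrix $B_0$ and some vector $d\ge0$.*

*Proof.* The group $U(p)\times U(q)$ is connected and irreducible. It is polar, with the real diagonal matrices as a section, and it is not transitive on spheres. Its order is weak majorization of singular values. By Ky Fan's dominance theorem, this is comparison in all unitarily invariant norms. Apply Corollary 1(ii). ∎

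**Corollary 3.** *Let $U(n)$ act on the Hermitian matrices by conjugation. For $n\ge3$, the admissible sets are exactly the sets $B_0+\{X:\lambda(X)\prec d\}$, with $B_0$ Hermitian and $d\in\mathbb R^n$. For $n=2$, they are all nonempty compact convex sets on which the trace is constant.*

*Proof.* Here $E_0$ consists of the scalar matrices, $E_1$ of the traceless matrices, and $W=W_0=S_n$. We have $I=\emptyset$ for $n\ge3$, and $I=\{1\}$ for $n=2$. Apply Theorem 3. ∎

*Remark 3.* For permutations of coordinates, Theorem 1(iii) describes the extensions of submodular functions studied by Lovász (1983). Corollary 3 says that on Hermitian matrices of order $n\ge3$, every sublinear function with the corresponding additivity is a linear function plus a weighted sum of the ordered eigenvalues. The exception $n=2$ is the same as in the theorem of Gleason (1957).

**Corollary 4.** *Let $p,q\ge2$, and let $C\subset\mathbb R^{p\times q}$ be a compact convex set with more than one point. Then there is a matrix $B$ for which $\{(B-X)^T(B-X):X\in C\}$ has no least element in the positive semidefinite order.*

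*Proof.* Let $G=O(p)$ act by left multiplication. Its convex hull is the set of contractions, so $X\preceq Y$ means $X^TX\le Y^TY$. Right multiplication by $O(q)$ commutes with $G$ and therefore preserves $E$. Hence $E=\{0\}$ or $E=V$.

Take a regular $X$ of rank at least two. The space $N_X$ contains $XR$ for every symmetric $R$. If $E=V$, then (P2) gives $X(RR'-R'R)X^T=0$ for all symmetric $R,R'$. These commutators span the skew matrices, so $X$ has rank at most one, a contradiction. Thus $E=\{0\}$, and Theorem 3 shows that $C$ is not admissible. ∎
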